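# Egalitarian Allocation under a Common Ranking: Tight Approximation Thresholds for Goods and Chores

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider egalitarian allocation of $m$ indivisible items among agents with additive valuations, who rank the items in the same order but may value them very differently. These are the instances on which maximin-share algorithms such as HFFD operate.

For goods (the Santa Claus problem), we give a $(2/3-\epsilon)$-approximation in quasi-polynomial time for every fixed $\epsilon>0$, and prove that every ratio above $2/3$ is NP-hard to attain. In polynomial time we attain the ratio $\Omega(1/\log^2 m)$.

For chores (makespan minimization on unrelated machines that order the jobs identically), we give a $(4/3+\epsilon)$-approximation in polynomial time for every fixed $\epsilon>0$, and prove that every ratio below $4/3$ is NP-hard to attain.

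All the algorithms allow a separate threshold for each agent.

## 1 Introduction

Suppose that $m$ items must be divided among $n$ agents with additive valuations. An *egalitarian* allocation makes the worst-off agent as well off as possible. For goods, it maximizes the smallest value of a bundle. For chores, it minimizes the largest cost.

Both problems have approximation schemes when the agents are identical [HoS87, Woe97]. With arbitrary valuations, both have large gaps between the known algorithms and the known NP-hardness bounds. Much of the work on fair division therefore uses a benchmark that each agent computes alone, such as the maximin share (MMS).

For such a benchmark, it suffices to treat instances with *identical-order preferences* (IDO), in which all agents rank the items in the same way [BL16, BK20, HL21]. The HFFD algorithm of Huang and Lu [HL21] receives an IDO instance and a threshold for each agent, and tries to allocate all chores within the thresholds. Huang and Segal-Halevi [HS23] proved that it succeeds when each threshold is $13/11$ of the agent's MMS. Their proof reduces HFFD to the MultiFit algorithm for identical machines [CGJ78], and they ask for further connections between allocation and scheduling.

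The input to HFFD makes sense for any thresholds. If some allocation meets the given thresholds, how closely can an efficient algorithm meet them? Equivalently, how well can the egalitarian optimum be approximated when the agents agree on the ranking and on nothing else? HFFD itself has no constant guarantee for this problem (Example 1).

We show that the unavoidable loss is one third, for both goods and chores. For chores this loss is approached in polynomial time, and for goods in quasi-polynomial time.

### 1.1 Our contribution

Positive thresholds $h_1,\dots,h_n$ are *feasible* if some allocation gives every agent $i$ a value of at least $h_i$ (for goods), or a cost of at most $h_i$ (for chores). All valuations are additive, and all algorithms are deterministic.

**Theorem 1.** *Fix $\epsilon>0$. Given an IDO instance of goods and feasible thresholds, we can give every agent $i$ a value of at least $(2/3-\epsilon)h_i$, in time $m^{O(\log^3 m)}$ times a polynomial in the input size.*

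**Theorem 2.** *Given an IDO instance of goods and feasible thresholds, we can give every agent $i$ a value of $\Omega(h_i/\log^2 m)$ in polynomial time.*

Section 4 proves these two theorems. For chores, Section 5 reaches the analogous constant in polynomial time.

**Theorem 3.** *Fix $\epsilon>0$. Given an IDO instance of chores and feasible thresholds, we can allocate all chores in polynomial time so that every agent $i$ has a cost of at most $(4/3+\epsilon)h_i$.*

The exponents in Theorems 1 and 3 depend on $\epsilon$. Binary search over a common threshold turns each theorem into an approximation algorithm for the egalitarian optimum. Section 6 shows that the two constants are best possible.

**Theorem 4.** *For IDO goods with values in $\{0,1,2,3\}$, it is NP-hard to decide whether every agent can get a value of at least $3$. For IDO chores with costs in $\{1,2,3,4\}$, it is NP-hard to decide whether all chores can be allocated with every cost at most $3$.*

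Thus no polynomial-time algorithm beats $4/3$ for chores unless P = NP. No quasi-polynomial-time algorithm beats $2/3$ for goods unless all of NP can be solved in quasi-polynomial time.

The algorithms also apply to a non-IDO instance whenever the thresholds are feasible after each agent's values are sorted. Indeed, the standard reduction [BL16, HL21] maps an allocation of the sorted instance back to the original one without hurting any agent.

### 1.2 Related Work

**Job scheduling.** On unrelated machines, Lenstra, Shmoys and Tardos [LST90] gave a $2$-approximation and proved that ratios below $3/2$ are NP-hard. Uniformly related machines form a special case of IDO and have an approximation scheme [HoS88]. We know of no earlier ratio below $2$ for all IDO instances.

Hassidim, Kaplan and Tuval [HKT12] use the name *ordered unrelated machines* for a different model. There the *machines* are ordered by strength, and they may disagree on the order of the jobs. Here the *jobs* are ordered, and each job may have a different best machine. Neither model contains the other.

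**Goods.** For general additive valuations, ratios above $1/2$ are NP-hard [BD05]. Chakrabarty, Chuzhoy and Khanna [CCK09] attain $\tilde\Omega(m^{-\epsilon})$ in polynomial time and an inverse-polylogarithmic ratio in quasi-polynomial time. We know of no better earlier bounds for IDO instances. The much-studied restricted assignment case [BS06] is incomparable with IDO.

**Maximin shares.** Garg, Huang and Segal-Halevi [GHS24] extend the analysis of HFFD to ordinal shares. Lin, Liu, Tao, Wu and Zhang [LLT+26] show that the MMS can be approximated arbitrarily well when $n$ is large. They round a linear program with one constraint for each prefix of the ranking, crediting this approach to Ezra and Garbuz and to Feige and Grinberg. We use the same relaxation. Their analysis relies on each agent having her own partition of all the items into $n$ acceptable bundles, which arbitrary thresholds do not provide.

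### 1.3 Overview of the Technique

In an IDO instance, feasibility depends only on how many items are used from each prefix of the ranking. An agent who may lose a third of her threshold can give up one small good, or take one more small chore. This creates a surplus in all later prefixes, and the surplus pays for rounding a linear program.

Some agents create no surplus, so their choices must be made exactly. Up to the loss of one third, each such agent chooses between one item and two copies of a later item. The key observation is that this choice can be rounded without any error (Lemma 3). If the two items in the second alternative must have different sizes, the choice becomes NP-hard. This is the source of Theorem 4.

It remains to separate the two kinds of agents. For goods, we guess the polylogarithmically many agents who hold a substantial part of the small goods in some prefix. For chores, we avoid this guess: logarithmically many agents, identified from the input, can absorb the errors on small chores.

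## 2 Preliminaries

The items are $1,\dots,m$. Every agent $i$ has rational values or costs
$$v_i(1)\ge\dots\ge v_i(m)\ge 0.$$
Dividing $v_i$ by $h_i$, we assume that all thresholds equal $1$.

**Example 1.** HFFD fills one bundle at a time, adding each chore in order if some remaining agent still accepts the bundle. Fix $\alpha\ge1$ and let $k=\lfloor\alpha\rfloor+1$. Take $k$ big chores and $s>k\alpha$ small ones. One agent has cost $\alpha/k$ for a big chore and $1/s$ for a small one. Another $k$ agents have cost $1$ for every chore.

Threshold $1$ is feasible. With threshold $\alpha$, however, HFFD gives all big chores to the first agent, and the others cannot take all the small ones.

### 2.1 Profiles

A *profile* is a nondecreasing function $f:\{0,\dots,m\}\to\mathbb R_{\ge0}$ with $f(0)=0$. It represents $\Delta f(t):=f(t)-f(t-1)$ units of item $t$. A *bundle* is an integral profile, that is, a multiset of items. For example, $\{b,b\}$ equals $0$ before $b$ and $2$ from $b$ on.

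We write $|B|=B(m)$. Position $m+1$ stands for "no item". Inequalities between profiles are pointwise. With $v_i(m+1)=0$,
$$v_i(f):=\sum_t v_i(t)\Delta f(t)=\sum_t\bigl(v_i(t)-v_i(t+1)\bigr)f(t). \tag{1}$$
In particular, $f\le g$ implies $v_i(f)\le v_i(g)$.

**Lemma 1.** *Let $B_1,\dots,B_n$ be bundles. If $\sum_iB_i(t)\le t$ for all $t$, we can find an allocation with $v_i(A_i)\ge v_i(B_i)$ for all $i$. If $\sum_iB_i(t)\ge t$ for all $t$, we can find an allocation with $v_i(A_i)\le v_i(B_i)$ for all $i$.*

*Proof.* Sort the elements of all the bundles by position, and give item $k$ to the owner of the $k$-th element.

In the first case, that element has position at least $k$; leftover items are allocated arbitrarily. In the second case, for every $k\le m$ that element exists and has position at most $k$. ∎

The next lemma is the familiar slot rounding of [ST93, BD05].

**Lemma 2.** *If $f$ uses only items with $v_i(t)\le\theta$, then $v_i(\lfloor f\rfloor)\ge v_i(f)-\theta$ and $v_i(\lceil f\rceil)\le v_i(f)+\theta$.*

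*Proof.* Rounding changes $f$ by at most $1$, and not at all before the first item that $f$ uses. By (1), the resulting bound on the change in value telescopes to the value of that item. ∎

## 3 Two Rounding Lemmas

### 3.1 One item or two

**Lemma 3.** *Suppose each agent $i$ in some set has positions $a_i\le b_i$, and let $d$ be an integer-valued function. Put $P_i(x)=x\{a_i\}+(1-x)\{b_i,b_i\}$. If either of the systems*
$$\text{(a) }\ \sum_iP_i(x_i)\ge d,\qquad\qquad\text{(b) }\ \sum_iP_i(x_i)\le d$$
*has a solution with $x_i\in[0,1]$, then it has a solution with $x_i\in\{0,1\}$, which can be found in polynomial time.*

*Proof.* Let $\varphi_i=\{a_i\}-\{b_i,b_i\}$. This function is $0$ before $a_i$, is $1$ on $[a_i,b_i)$, and is $-1$ from $b_i$ on. Put $z_i=x_i$ in (a) and $z_i=1-x_i$ in (b). Both systems become
$$\sum_i z_i\varphi_i\ge d'$$
for an integer-valued $d'$.

If $d'\le0$, take $z=0$. Otherwise let $t$ be the first position with $d'(t)\ge1$, and take a fractional solution.

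Set $z_i=0$ whenever $b_i\le t$. This does not decrease the left side at positions from $t$ on. Before $t$, the left side is now nonnegative. Hence $z$ is still a solution.

Let $J=\{i:a_i\le t<b_i\}$. The constraint at $t$ gives $\sum_{i\in J}z_i\ge1$. Choose $k\in J$ with the largest $b_k$. Then $\varphi_k\ge\varphi_i$ on $[t,m]$ for every $i\in J$. Move weight from other members of $J$ to $k$ until $z_k=1$. Again the left side does not decrease from $t$ on, and it stays nonnegative before $t$.

We may therefore fix $z_k=1$, subtract $\varphi_k$ from $d'$, and continue with one agent fewer. ∎

### 3.2 Choosing one option for each agent

Let $U\ge0$ be a nondecreasing function on the items. A profile $f$ is *$U$-bounded* if it vanishes wherever $U$ does and
$$\sum_{t:\,U(t)>0}\frac{\Delta f(t)}{U(t)}\le1 .$$
Such a profile satisfies $f\le U$.

**Lemma 4.** *For every $\eta\in(0,1]$ and integer $k\ge1$ there is a constant $C$ with the following property. Suppose each agent has a probability distribution over her options, with $N$ options in total. Each option carries a bundle $g$ with $|g|\le k$, and profiles $f^1,f^2,f^3$, where $f^\ell$ is $U_\ell$-bounded. Let $\bar G,\bar F^\ell$ be their expected sums over all agents.*

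*In polynomial time we can choose one option for each agent so that the resulting sums $\hat G,\hat F^\ell$ satisfy*
$$|\hat G-\bar G|\le C\log_2(2N),\qquad |\hat F^\ell-\bar F^\ell|\le\eta\bar F^\ell+CU_\ell\quad(\ell=1,2,3).$$

The proof, in Appendix A, combines the Beck–Fiala argument [BF81] with grouping and halving in the style of [KK82, Boh90].

## 4 Goods

Feasibility implies $n\le m$. Let $\lambda=\lfloor\log_2m\rfloor+1$. A *staircase* is a nondecreasing function on the items whose values are $0$ or powers of two not exceeding $m$. It has at most $\lambda$ positive values.

### 4.1 Agents with light bundles

**Lemma 5.** *For every $\eta\in(0,1]$ there is a constant $C_1\ge1$ with the following property. Let $W$ be a staircase and $\delta>0$. Suppose each agent in some set has a fallback bundle $R_i\le\delta W$, and a distribution over pairs of bundles $(H,B)$ with $|H|\le2$ and $B\le\delta W$. Suppose there are at most $3m$ pairs in total, and let $\bar H,\bar B$ be the expected sums.*

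*In polynomial time we can give each agent either $R_i$ or one of her bundles $H+B$, so that the sum of the given bundles is at most*
$$\bar H+(1+\eta)\bar B+C_1\lambda\delta W .$$

*Proof.* The positions where $W=w$ contribute at most $\delta w$ units to any $B$. Thus $B$ is $\lambda\delta W$-bounded. Apply Lemma 4 with $g=H$ and $f^1=B$. It gives
$$\hat H\le\bar H+K,\qquad \hat B\le(1+\eta)\bar B+C\lambda\delta W,$$
for an integer $K=O(\lambda)$.

Now repeat the following $K$ times, or until $\hat H=0$. Find the agent who owns the earliest element of $\hat H$, and replace her entire choice by $R_i$. Each step lowers $\hat H$ by at least $1$ wherever it is positive, so at the end $\hat H\le\bar H$. The fallback bundles add at most $K\delta W$. ∎

### 4.2 Proof of Theorem 1

Fix $\epsilon\in(0,1/4)$. Call a bundle *acceptable* to an agent if its value is at least $2/3-2\epsilon$. It suffices to give every agent an acceptable bundle, and then rescale $\epsilon$.

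Let $a_i$ be the last good with $v_i(a_i)\ge2/3$, and $b_i$ the last good with $v_i(b_i)\ge1/3$, when these exist. Both $\{a_i\}$ and $\{b_i,b_i\}$ are acceptable.

Let $\mathcal G$ consist of $0$ and the numbers $\lceil(1+\epsilon)^k\rceil\le m$, for integers $k\ge0$. A bundle is *coarse* if its profile takes values in $\mathcal G$. There are $m^{O(\log m)}$ coarse bundles. For a profile $f\le m$, let $\langle f\rangle$ be obtained by rounding each value down into $\mathcal G$. Then
$$(1-\epsilon)\lfloor f\rfloor\le\langle f\rangle\le f. \tag{2}$$

Take $\eta=\epsilon/4$ in Lemma 5, and put $\delta=\epsilon/(2C_1\lambda)$.

**Algorithm 1.**

1. Enumerate a staircase $W$ and a set of at most $4\lambda/\delta$ *heavy* agents. For each heavy agent, enumerate an acceptable bundle consisting of at most one good plus a coarse bundle. Let $\Phi$ be the sum of these bundles.
2. Call a remaining agent *light* if she has an acceptable coarse bundle $R_i\le\delta W$. Her options are all pairs $(H,B)$ such that $|H|\le2$, $B\le\delta W$ is coarse, and $H+B$ is acceptable.
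3. Call the other agents *plain*. Their options are $\{a_i\}$ and $\{b_i,b_i\}$, as far as these exist.
4. By linear programming, look for a distribution over each non-heavy agent's options such that, for all $t$,
$$\Phi(t)+\bar H(t)+\bar B(t)+\bar P(t)+\epsilon W(t)\le t,\qquad\bar B(t)\le2W(t). \tag{3}$$
Here $\bar P$ is the expected sum of the plain agents' bundles.
5. If there is a solution, round the light agents by Lemma 5 and the plain agents by Lemma 3(b). Then apply Lemma 1.

There are $O(\log^2m)$ heavy agents, so the running time is as stated.

**Claim 1.** *System (3) is feasible for some choice in Step 1.*

*Proof.* Let $O_1,\dots,O_n$ be an allocation with all values at least $1$. Call agent $i$ *simple* if $O_i$ contains a good of value at least $2/3$, or two goods of value at least $1/3$. A simple agent has $O_i\ge\{a_i\}$ or $O_i\ge\{b_i,b_i\}$.

For every other agent write $O_i=L_i+S_i$, where $S_i$ consists of her goods of value below $1/3$. Then $|L_i|\le1$ and $v_i(L_i)<2/3$, so $v_i(S_i)>1/3$.

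Let $S=\sum_iS_i$. Let $W(t)$ be the largest power of two not exceeding $S(t)$, or $0$ if $S(t)=0$. Thus $W\le S\le2W$.

Declare a non-simple agent heavy if $2S_i(t)>\delta W(t)$ for some $t$. In that case the same inequality holds at the last position with the same value of $W$. At each of these at most $\lambda$ positions, it holds for at most $4/\delta$ agents. So the bound in Step 1 is respected.

Every non-simple agent who is not heavy is light. Indeed, $R_i=\langle2S_i\rangle$ is at most $\delta W$, and by (2) its value is at least $(1-\epsilon)\cdot2/3$. Consequently, all plain agents are simple.

Give each simple agent her single good or her pair. Give each non-simple agent $L_i+\langle(1-\epsilon)S_i\rangle$. By (2) and Lemma 2, this is worth at least
$$v_i(L_i)+(1-\epsilon)\bigl((1-\epsilon)v_i(S_i)-\tfrac13\bigr)\ge(1-\epsilon)^2-\tfrac13\ge\tfrac23-2\epsilon .$$
All these choices are allowed by the algorithm. Their sum at $t$ is at most $t-\epsilon S(t)\le t-\epsilon W(t)$, and $\bar B\le S\le2W$. ∎

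**Claim 2.** *If (3) is feasible, Step 5 gives every agent an acceptable bundle.*

*Proof.* Take a basic solution. It has at most $n+2m\le3m$ positive variables. By Lemma 5 and the choice of $\eta$ and $\delta$, the light agents receive bundles whose sum $\Psi$ satisfies
$$\Psi\le\bar H+\bar B+2\eta W+C_1\lambda\delta W=\bar H+\bar B+\epsilon W.$$
Hence $\bar P(t)\le t-\Phi(t)-\Psi(t)$, and the right side is an integer.

Fix the plain agents who have only one option, and apply Lemma 3(b) to the rest. The resulting bundles are acceptable, and their sum at every $t$ is at most $t$. Lemma 1 completes the proof. ∎

Claims 1 and 2 prove Theorem 1.

### 4.3 Proof of Theorem 2

Instead of guessing the staircase, we compute an overestimate of it.

Take $\eta=1$ in Lemma 5, and put $\beta=1/(4+4C_1\lambda^2)$. Now let $a_i$ be the last good with $v_i(a_i)\ge\beta$. Fix an allocation with all values at least $1$, and let $S$ be the sum of the bundles of those agents who hold no good of value at least $\beta$.

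For a nondecreasing integer function $V$, let $\mathrm{LP}(V)$ have variables $x_i\in[0,1]$ and profiles $y_i$ that use only goods of value below $\beta$ to agent $i$. If $a_i$ does not exist, we require $x_i=1$. Writing $Y=\sum_iy_i$, the constraints are
$$y_i\le x_iV,\qquad v_i(y_i)\ge x_i,\qquad \sum_i(1-x_i)\{a_i\}(t)+Y(t)\le t\quad\text{for all }t.$$
Whenever $V\ge S$, the fixed allocation gives a solution with $Y=S$.

Start with $V\equiv m$. Suppose that, for some $t$, the maximum of $Y(t)$ over $\mathrm{LP}(V)$ is less than $V(t)$. Then lower $V$ on $[1,t]$ to at most $V(t)-1$. Since $S$ is integral and nondecreasing, $V\ge S$ is preserved. After at most $m^2$ steps, every $t$ has a solution with $Y(t)\ge V(t)$.

Round $V$ down to a staircase $W$, so that $V\le2W$. For each positive value of $W$, take such a solution for the first position with this value. The average of these solutions satisfies $Y\ge W/\lambda$. (If $W=0$, take any solution.)

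An agent with $x_i=0$ receives $\{a_i\}$. For every other agent, put $R_i=\lfloor2\beta y_i/x_i\rfloor$. Then $R_i\le4\beta W$, and Lemma 2 gives $v_i(R_i)\ge\beta$. Let her choose $(\emptyset,R_i)$ with probability $x_i$, and $(\{a_i\},\emptyset)$ otherwise.

We have $\bar B\le2\beta Y$. Lemma 5, with $\delta=4\beta$, gives these agents bundles whose sum is at most
$$\bar H+4\beta Y+4C_1\lambda\beta W\le\bar H+(4+4C_1\lambda^2)\beta Y=\bar H+Y.$$
By the last constraint of the program and Lemma 1, every agent gets a value of at least $\beta$. ∎

## 5 Chores

Fix $\epsilon\le1/4$ with $1/\epsilon$ an integer. Let $K$ be an integer depending only on $\epsilon$, to be chosen in Section 5.4. Put $\nu=\lceil\log_2(2n)\rceil$.

### 5.1 Patterns and plans

Replace each cost $v$ by $(v+\epsilon/m)/(1+\epsilon)$. Then round every cost above $\epsilon$ down to a multiple of $\epsilon^2$. The instance remains IDO, and threshold $1$ remains feasible. All costs are now at least $\epsilon/(2m)$. Each original cost is at most $(1+\epsilon)^2$ times the new one, so it suffices to attain cost $4/3+3\epsilon$ in the new instance.

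For a given agent, a chore is *large* if it costs more than $1/3$, and *small* otherwise. A small chore is *tiny* if it costs at most $\epsilon$, and *medium* otherwise. Let $r_i$ be the first chore with $v_i(r_i)\le1$, or $m+1$ if there is none.

A non-tiny chore is a *representative* if no earlier chore has the same cost for the agent. A *pattern* is a bundle of representatives with cost at most $4/3$. The number of patterns of an agent is bounded by a function of $\epsilon$. Replacing non-tiny chores by their representatives preserves the cost of a bundle and does not decrease its profile.

An *$\alpha$-plan* is a distribution over patterns $\pi$, together with a profile $y_\pi$ of tiny chores for each pattern used, such that $v_i(\pi+y_\pi)\le\alpha$. If $x_\pi$ is the probability of $\pi$, the plans are described by linear constraints in the variables $x_\pi$ and $x_\pi y_\pi$.

### 5.2 Creating a surplus

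Let $\theta_k=2^{-k}/3$. Process the levels $k=0,1,\dots$ for which $\theta_k\ge\epsilon/(2m)$. At level $k$, among the agents not yet selected, select the $30K$ agents whose first chore of cost at most $\theta_k$ comes earliest. At level $0$, select $30K+K\nu$ agents instead. The selected agents are the *helpers*. There are $O(\log(nm))$ of them.

If there are not enough agents for this selection and $4K$ more, then $n=O(\log m)$. In this case we enumerate a pattern for every agent, assign the tiny chores by linear programming, and round them up by Lemma 2. From now on we assume that there are at least $4K$ non-helpers.

Let $w(t)$ be the smallest cost of chore $t$ to a non-helper. Define
$$U(t)=\begin{cases}1/w(t)&\text{if }w(t)\le1/3,\\0&\text{otherwise.}\end{cases}$$
Every profile of a non-helper's small chores with cost at most $1$ is $U$-bounded.

A bundle $L$ of large chores is *$\tau$-tight* for agent $i$ if all its chores precede $\tau$ and $v_i(L)+v_i(\tau-1)>4/3$.

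**Lemma 6.** *There are positions $\rho\le\tau\le m+1$, a set $X$ of at most $4K$ non-helpers, and bundles $B_i$, each consisting of a pattern and tiny chores, with the following properties. Call the helpers and the members of $X$ special, and the other agents ordinary.*

1. *Special agents have cost at most $4/3$, and ordinary agents have cost at most $1$.*
2. *If $i$ is ordinary and $r_i<\rho$, then the large chores of $B_i$ form a $\tau$-tight bundle.*
3. *For all $t$,*
$$\sum_iB_i(t)\ge t+K\,\mathbf 1[t\ge\rho]+K\,U(t)+K\nu\,\mathbf 1[U(t)>0]. \tag{4}$$

*Proof.* Start from an allocation with all costs at most $1$, and replace non-tiny chores by representatives. Let $L_i$ be the large part of agent $i$'s bundle, so $|L_i|\le2$. We change only the bundles of special agents.

**Helpers.** Each helper of level $k$ adds $2^k$ copies of her first chore of cost at most $\theta_k$, if there is one. This costs at most $1/3$.

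Suppose $U(t)>0$, and choose $k$ with $\theta_{k+1}<w(t)\le\theta_k$. The helpers of levels $0$ and $k$ were preferred to the agent attaining $w(t)$, so their added chores are at positions at most $t$. Also $2^k>U(t)/6$. Thus the helpers add at least $5KU+K\nu\mathbf 1[U>0]$.

The members of $X$ will discard their small chores, which loses at most $4KU$. It remains to define $X$ and gain $K\mathbf 1[t\ge\rho]$ relative to the bundles $L_i$, $i\in X$.

**A surplus from $\tau$ on.** For a non-helper, let $u_i$ be the first position with $v_i(L_i)+v_i(u_i)\le4/3$, or $m+1$ if there is none. Let $X_1$ consist of $2K$ non-helpers with the smallest $u_i$, and let $\tau$ be the largest of these positions. Give each of them $L_i+\{\tau\}$. This gains $2K$ from $\tau$ on.

Call any other non-helper *crossing* if $L_i$ has a chore at position $\tau$ or later. For a non-helper outside $X_1$ who is not crossing and has $r_i<\tau$, the bundle $L_i$ is $\tau$-tight, because $u_i\ge\tau$.

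If fewer than $2K$ crossing agents have $r_i<\tau$, let $X_2$ consist of those agents, leave their large parts unchanged, and put $\rho=\tau$. With $X=X_1\cup X_2$, all three properties follow.

**Extending the surplus to $\rho$.** Otherwise, let $X_2$ consist of $2K$ crossing agents with the smallest $r_i$. Let $\rho<\tau$ be the largest of these positions, and put $X=X_1\cup X_2$. Property 2 holds, since no ordinary agent with $r_i<\rho$ is crossing.

Sort $X_2$ by the position $e_i$ of the first chore of $L_i$.

- Each of the last $K$ agents receives $\{r_i\}$.
- Each of the first $K$ agents receives $\{e_i,e_i\}$ if $|L_i|=2$, and keeps $L_i$ otherwise. When $|L_i|=2$ we have $v_i(e_i)<2/3$, so her cost is at most $4/3$.

A crossing agent has at most one large chore before $\tau$, so no profile decreases before $\tau$. From $\tau$ on, only the last $K$ agents can lose, and each loses at most $1$. The net gain there is therefore at least $K$.

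Finally, let $\rho\le t<\tau$. If all of the last $K$ agents have $e_i>t$, each of them gains $1$ at $t$. Otherwise all of the first $K$ agents have $e_i\le t$. Being crossing, each of them has two large chores, and so gains $1$ at $t$.

In either case for $X_2$, we finish by replacing the added non-tiny chores by representatives. ∎

### 5.3 Clashing bundles

Fix an agent $i$, and consider bundles $L$ of large chores with cost at most $1$. Define $L^+=L$ if $|L|\le1$, and $L^+=\{b,b\}$ if $L=\{b,c\}$ with $b\le c$. Then
$$L^+\ge L,\qquad v_i(L^+)\le v_i(L)+1/3.$$

Two such bundles *clash* if they can be named $L,L'$ so that $v_i(L'^+)>v_i(L)+1/3$. No bundle clashes with itself.

If two bundles do not clash, the small chores that fit beside one of them also fit, within $4/3$, beside the enlarged version of the other. If they do clash, the next lemma produces a surplus.

**Lemma 7.** *Suppose that $L$ and $L'$ clash.*

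*(a) The bundle $2L+2L'+\{r_i\}$ can be split into four bundles, each with at most three chores and cost at most $4/3$.*

*(b) If $\tau>r_i$, then $L$ and $L'$ are not both $\tau$-tight.*

*Proof.* Assume $v_i(L'^+)>v_i(L)+1/3$. Then $L'$ is nonempty, so $r_i\le m$. There are three cases.

*Case 1: $L=\emptyset$.* Use $\{r_i\},\emptyset,L',L'$. Since $v_i(\tau-1)\le1$, the bundle $L$ is not $\tau$-tight.

*Case 2: $L=\{a\}$ with $v_i(a)\le2/3$.* Use $\{a,a\},\{r_i\},L',L'$. If $a<\tau$, then $v_i(a)+v_i(\tau-1)\le4/3$. So $L$ is not $\tau$-tight.

*Case 3: $v_i(L)>2/3$.* Now $v_i(L'^+)>1$, so $L'=\{b,c\}$ with $b\le c$ and $2v_i(b)>v_i(L)+1/3$. Hence
$$v_i(L)+v_i(c)\le v_i(L)+1-v_i(b)<\tfrac12v_i(L)+\tfrac56\le\tfrac43 .$$
Use $L+\{c\},\ L+\{c\},\ \{b,b\},\ \{r_i\}$. If $L'$ is $\tau$-tight, then $c<\tau$, and the displayed inequality shows that $L$ is not. ∎

### 5.4 Proof of Theorem 3

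The algorithm enumerates $\rho$, $\tau$, $X$, and one pattern for each special agent. There are
$$(m+1)^2\,n^{O(K)}\,2^{O(\log(nm))}$$
choices, which is polynomial for fixed $\epsilon$.

For each choice, it solves a linear program for the following plans.

- Each special agent has a $4/3$-plan that uses only her guessed pattern.
- Each ordinary agent has a $1$-plan. If $r_i<\rho$, it may use only patterns whose large part is $\tau$-tight.
- The expected sum of all profiles is at least the right side of (4).

By Lemma 6, one of these programs is feasible. We show how to round any solution. Special agents keep their patterns and round their tiny parts up, at an additional cost of at most $\epsilon$.

**Step 1: constructing options.** Write each outcome of an ordinary agent's plan as $(L,M,y)$, listing its large, medium and tiny parts. While two outcomes with clashing large parts both have positive remaining probability, let $p$ be the smaller of the two probabilities. Subtract $p$ from both, and record the pair with weight $p$.

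Let $\gamma_i$ be the total probability removed. By Lemma 7(b),
$$\gamma_i=0\quad\text{whenever }r_i<\rho. \tag{5}$$
Let $I_i$ be the conditional expectation of $L^+$ over the remaining outcomes, or $0$ if none remain.

An option consists of a *head*, a medium part and a tiny part. Agent $i$ has three kinds of options.

- Each remaining outcome $(L,M,y)$ gives a *deferred* option $(\emptyset,M,y)$, with its remaining probability. If it is chosen, the large chores will be determined in Step 3.
- Each outcome $(L,M,y)$ of a recorded pair of weight $p$ gives the option $(L,M^*,y)$, with probability $(1-\epsilon/2)p$. Here $M^*$ is $M$ with its first chore duplicated, if $M$ is nonempty.
- Each recorded pair of weight $p$ gives four options, each with probability $\epsilon p/4$. Their heads are the bundles of Lemma 7(a), and their other parts are empty.

The non-deferred options have total probability $\gamma_i$, and each costs at most $4/3$.

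Since $|M|\le1/\epsilon$, we have $M^*\ge(1+\epsilon)M$. So the expected medium part has not decreased. The expected tiny part is at least $1-\epsilon/2$ times what it was.

A recorded pair contributes exactly $p(L+L')+(\epsilon p/4)\{r_i\}$ to the expected head. Therefore
$$\mathbb E[\text{head of }i]+(1-\gamma_i)I_i\ \ge\ \mathbb E[L]+\frac{\epsilon\gamma_i}{8}\{r_i\}, \tag{6}$$
where $\mathbb E[L]$ refers to the original plan.

**Step 2: choosing options.** Apply Lemma 4 to the ordinary agents, with $\eta=\epsilon/40$, $k=1/\epsilon+1$, and the following data:

- $g$ is the medium part;
- $f^1$ is the tiny part, with $U_1=U$;
- $f^2$ is the head, with $U_2\equiv3$;
- $f^3$ is $0$ for deferred options and $I_i$ for the others, with $U_3\equiv2$.

The constant $C$ and the number of options per agent are bounded in terms of $\epsilon$ alone. We can therefore fix $K$, depending only on $\epsilon$, so that $K\ge5C$ and $K\nu\ge C\log_2(2N)$.

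We compare the result with the ordinary agents' contribution to the linear program.

*Medium chores.* The loss is at most $K\nu$. There is no loss where $U=0$, since all medium parts vanish there.

*Tiny chores.* Replace each chosen $y$ by $\lceil(1+2\epsilon)y\rceil$. By Lemma 2, this costs at most $3\epsilon$ more. If $Y$ is the expected sum of the tiny parts in the original plans, the new sum is at least
$$(1+2\epsilon)\bigl((1-\eta)(1-\epsilon/2)Y-CU\bigr)\ge Y-KU.$$

*Large chores.* Let $\Lambda$ be the expected sum of the large parts in the original plans, and let $\Gamma=\sum_i\gamma_i\{r_i\}$. Agent $i$'s heads and $I_i$ vanish before $r_i$, so $\bar F^2\le3\Gamma$ and $\bar F^3\le2\Gamma$.

Let $Q$ be the sum of the chosen heads and of the profiles $I_i$ of the agents whose chosen option is deferred. By Lemma 4 and (6),
$$
\begin{aligned}
Q=\hat F^2+\sum_iI_i-\hat F^3
&\ge\bar F^2+\sum_i(1-\gamma_i)I_i-5\eta\Gamma-5C\\
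&\ge\Lambda+\frac{\epsilon}{8}\Gamma-5\eta\Gamma-5C\ \ge\ \Lambda-K .
\end{aligned}
$$
At a position $t<\rho$, only agents with $r_i<\rho$ contribute. By (5) all their options are deferred, so $Q(t)\ge\Lambda(t)$. Hence $Q\ge\Lambda-K\mathbf 1[t\ge\rho]$.

These three losses are covered by the three surplus terms in (4). So the bundles fixed so far, together with the profiles $I_i$ of the deferred agents, sum to at least $t$ at every $t$.

**Step 3: the deferred agents.** For a deferred agent, let $s_i$ be the largest value of $v_i(L'^+)$ over the outcomes that remained in Step 1. Those outcomes do not clash. Thus, if her chosen option came from $(L,M,y)$,
$$s_i+v_i(M+y)\le\bigl(v_i(L)+\tfrac13\bigr)+\bigl(1-v_i(L)\bigr)=\tfrac43 .$$

Let $a_i$ be her first chore of cost at most $s_i$, and $b_i$ her first chore of cost at most $s_i/2$. Use $m+1$ when there is none. Every remaining $L'^+$ is at most $\{a_i\}$ or at most $\{b_i,b_i\}$. So $I_i$ is at most a convex combination of these two bundles.

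All other profiles are now integral. Lemma 3(a) therefore chooses $\{a_i\}$ or $\{b_i,b_i\}$ for each deferred agent while keeping the total at least $t$ at every $t$. Every agent has cost at most $4/3+3\epsilon$. Lemma 1 and a rescaling of $\epsilon$ complete the proof. ∎

## 6 Matching Lower Bounds

*Proof of Theorem 4.* We reduce from Numerical 3-Dimensional Matching, which is NP-complete [GJ79]. The input is a target $B$ and three lists $(x_e),(y_f),(z_g)$, each containing $q$ positive integers at most $B$, with total sum $qB$. The question is whether the entries can be partitioned into triples of sum $B$, each containing one entry from each list.

As in [LST90], each agent will choose between one item and several others. Here numerical weights make these choices consistent with a single ranking.

Let $\Omega$ be ten times the original target. For goods, add $3\Omega,2\Omega,4\Omega$ to the entries of the three lists, respectively. For chores, add $9\Omega,3\Omega,\Omega$. Increase $B$ by the sum of the three shifts. This does not change the answer.

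Let $\mathcal T$ be the set of index triples $(e,f,g)$ with $x_e+y_f+z_g=B$. We may assume $|\mathcal T|\ge q$.

**Items.** Create the following items, and rank them by decreasing weight:

- one item for each list entry, with that entry as its weight;
- one *sum item* of weight $x_e+y_f$ for each triple in $\mathcal T$;
- $|\mathcal T|-q$ items of weight $B$.

The shifts put the five kinds of items in disjoint ranges of weight.

**Agents.** Each agent has parameters $(a,b,c)$ with $a=b+c$. Every triple in $\mathcal T$ has an *upper* agent with parameters $(B,\ x_e+y_f,\ z_g)$, and a *lower* agent with parameters $(x_e+y_f,\ x_e,\ y_f)$.

The total weight of the items equals the sum of the agents' parameters $a$. For goods, every agent has $c<b<2c$. For chores, every agent has $b>2c$.

An agent evaluates an item according to its weight, as follows. Both instances are IDO.

| Weight of a good | Value | Weight of a chore | Cost |
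|---|---|---|---|
| $[a,\infty)$ | 3 | $(a,\infty)$ | 4 |
| $[b,a)$ | 2 | $(b,a]$ | 3 |
| $[c,b)$ | 1 | $(c,b]$ | 2 |
| $(0,c)$ | 0 | $(0,c]$ | 1 |

A set of goods of value at least $3$ contains an item of weight at least $a$, or two items of weights at least $b$ and $c$, or three items of weight at least $c$. Since $3c>a$, its weight is at least $a$.

Similarly, a set of chores of cost at most $3$ has weight at most $a$, since for chores $3c<a$.

In both settings, equality holds only for one item of weight $a$, or two items of weights $b$ and $c$. By the identity on the total weight, threshold $3$ is feasible exactly when the items can be partitioned so that every agent has one of these two sets. Say that an agent *splits* if she has the second.

**From a matching to an allocation.** Given a numerical matching, let both agents of each of its $q$ triples split. Every other upper agent takes an item of weight $B$. Every other lower agent takes the sum item of her triple. This uses all the items.

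**From an allocation to a matching.** The splitting lower agents take all the $x$- and $y$-items, and the splitting upper agents take all the $z$-items.

Fix a number $s$. There are as many sum items of weight $s$ as lower agents with $a=s$. Each such item goes either to a non-splitting lower agent with $a=s$, or to a splitting upper agent with $b=s$. Hence the number of splitting lower agents with $a=s$ equals the number of splitting upper agents with $b=s$.

Pair these agents. Each pair holds an $x$-item and a $y$-item of total weight $s$, and a $z$-item of weight $B-s$. Together, these triples form a numerical matching. ∎

All values are integers. The gap is therefore $3$ versus at most $2$ for goods, and $3$ versus at least $4$ for chores.

## 7 Future Work

The main remaining question is the running time for goods. We do not know whether $2/3-\epsilon$, or any constant ratio, can be attained in polynomial time. The obstacle is that an agent may need most of the small goods in some prefix. For chores, helpers can take over the corresponding work, and we have no counterpart of this for goods.

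It would also be useful to remove the $\epsilon$ from Theorem 3, and to find an algorithm with a comparable guarantee that is as simple as HFFD.

## Appendix A: Proof of Lemma 4

We first select a sparse set of positions at which to control each $F^\ell$. We then round the probabilities, and finally extend the bounds to all positions.

**Checkpoints.** Fix $\ell$ and omit it from the notation. Ignore positions where $U=0$, since all the profiles $f$ vanish there. Put
$$q=1+\eta/4,\qquad Z=\bar F+U,\qquad s(t)=\lfloor\log_qZ(t)\rfloor+\lfloor\log_qU(t)\rfloor .$$
A *block* is a maximal interval on which $s$ is constant. Both summands of $s$ are nondecreasing, so both are constant on a block. The first and last positions of each block are *checkpoints*.

Let $D(t)=q^{\lfloor s(t)/2\rfloor}$. Then
$$U/q^2\le D\le\sqrt{ZU}.$$
At most four checkpoints share a value of $D$. So, for every position $j$,
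$$\sum_{\text{checkpoints }t\ge j}\frac1{D(t)}\le\frac{4q}{(q-1)D(j)}\le\frac{c}{U(j)},\qquad\text{where } c=\frac{4q^3}{q-1}.$$
For a $U$-bounded profile $f$, it follows that
$$\sum_{\text{checkpoints }t}\frac{f(t)}{D(t)}\le c\sum_j\frac{\Delta f(j)}{U(j)}\le c.$$

Form a matrix with one column for each option, and one row for each $\ell$ and each of its checkpoints $t$. The entry is $f^\ell(t)/(3cD_\ell(t))$. All entries are nonnegative, and every column sums to at most $1$.

**Rounding.** Treat the probabilities as variables $x_o\in[0,1]$. A variable that reaches $0$ or $1$ is never changed again. We proceed in phases.

Suppose a phase begins with $N_0$ fractional variables. List the elements of their bundles $g$ by position, and cut the list into consecutive groups of $8k$ elements. There are at most $N_0/8$ full groups. The *weight* of a group is the sum, over its elements, of the variable of the option that contains the element.

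While the current number $N'$ of fractional variables exceeds $N_0/2$, move these variables in a direction that preserves:

- the sum of each agent's variables, which gives at most $N'/2$ equations;
- the weight of each full group, which gives fewer than $N'/4$ equations;
- the value of each row whose entries on the fractional variables sum to more than $8$, which gives fewer than $N'/8$ equations.

There are fewer than $N'$ equations, so a nonzero direction exists. Move until another variable becomes integral. The entire procedure takes polynomial time and has at most $\log_2(2N)$ phases.

The listed elements at positions up to $t$ consist of full groups and fewer than $8k$ further elements. Hence $G(t)$ changes by at most $8k$ in each phase. This proves the first bound of the lemma.

A row keeps its value until its entries on the fractional variables sum to at most $8$. After that, its value changes by at most $8$. At every checkpoint we therefore have
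$$|\hat F-\bar F|\le24c\sqrt{ZU}\le\frac\eta4Z+C'U,$$
where $C'$ depends only on $\eta$.

**All positions.** Let $t$ lie in the block $[t_0,t_1]$. Then
$$\hat F(t_0)\le\hat F(t)\le\hat F(t_1),\qquad \bar F(t_1)-\bar F(t_0)\le Z(t_1)-Z(t_0)\le(q-1)Z(t).$$
Also $Z(t_1)\le qZ(t)$ and $U(t_1)\le qU(t)$. Since $q\le2$,
$$|\hat F(t)-\bar F(t)|\le\frac\eta4Z(t)+\frac\eta2Z(t)+2C'U(t)\le\eta\bar F(t)+(2C'+1)U(t).$$
Taking $C=\max\{8k,\,2C'+1\}$ completes the proof. ∎
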